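# A Short Proof of the Error Bounds for Tensor Discriminant Analysis with Incomplete Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor LDA-MD, proposed by Chen, Han and Li (2024), estimates a Tucker low-rank discriminant tensor from partially observed Gaussian data. We give a short proof of their main theorem, which bounds the errors of the estimated loadings and discriminant tensor. The estimated covariances are absorbed into the signal, whose rank they preserve. The iteration is then controlled by the amount of signal it misses, so no concentration bound uniform over loading matrices is needed. The argument covers every tensor order and removes a condition number from the loading bound.

The original statement needs a correction, since it can fail for very strong signals. We prove the stated bounds at all admissible signal strengths after changing two normalizations. For the unchanged estimator we prove them with explicit extra terms, which are absorbed when the signal is moderate. Short proofs of matching misclassification bounds follow.

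**Keywords:** tensor classification; linear discriminant analysis; missing data; Tucker low-rank; orthogonal iteration

## 1 Introduction

Tensor-valued predictors arise in neuroimaging and molecular screening (Zhou et al., 2013; Liu et al., 2025), and in practice some entries go unrecorded. Chen, Han and Li (2024), hereafter CHL, introduced Tensor LDA-MD to classify such data. The method builds a plug-in discriminant tensor from the observed entries and denoises it by higher-order orthogonal iteration (HOOI). Their main result, Theorem 4.1 of CHL, bounds the estimation error and underlies their classification guarantee.

The difficulty is that the means, covariances and projections all come from the same data. For tensors of order three, CHL expand the plug-in error into fifteen terms. They follow these terms through the initialization, the iteration and the final projection, using Gaussian maximal inequalities over all possible loading matrices. In this paper, we give a proof that needs neither the expansion nor these inequalities.

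### 1.1 Our Contribution

*A shorter argument.* The proof rests on three observations.

1. Covariance errors act on each mode by multiplication. They therefore move the signal to a nearby tensor of the same Tucker rank, which can serve as the target of HOOI.
2. Under the signal condition of CHL, the extra noise admitted by an inexact projection is a small fraction of the signal it discards. The discarded signal therefore contracts, and two spectral norms per mode control the whole iteration.
3. Centering incomplete data is an orthogonal projection. One Gaussian quadratic form therefore controls each sample covariance, and one trace gives its exact mean.

*A corrected statement.* The estimator of CHL uses biased covariance denominators and takes its overall scale from a single tensor entry. For very strong signals, each choice can invalidate the stated bounds (Proposition 4.3). We treat the original estimator and a corrected one in a single proof. Corollary 4.2 gives all three bounds of CHL for the corrected estimator under their signal condition. It gives them for the original estimator in a range that includes bounded signals.

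### 1.2 Related Work

HOOI is studied by De Lathauwer et al. (2000), and its statistical analysis by contraction is due to Zhang and Xia (2018). The closest deterministic result is that of Luo et al. (2021b), whose bounds involve suprema of the noise over low-rank projections. Kumar et al. (2025) analyze a one-step variant using the techniques of Zhang and Xia. These works allow weaker signals than CHL. We use the stronger signal condition of CHL to eliminate the suprema.

Lemma B.1 is a form of Theorem 2 of Luo et al. (2021a), and we include its proof. Treating a perturbation as multiplicative is classical (Eisenstat and Ipsen, 1995). CHL themselves use the rank-preserving target in their final step, whereas we use it throughout.

The analysis of pairwise sample covariances by quadratic forms goes back to Cai and Zhang (2016) and is also used by CHL. Pavez and Ortega (2021) point out the bias of such estimators and discuss unbiased versions. Related Tucker models for classification appear in Li et al. (2025) and Liu et al. (2025).

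Our misclassification upper bound follows the Taylor expansion of Cai and Zhang (2019) and CHL. The lower bound varies the core or one loading matrix, as in CHL. It combines the Gaussian version of an argument of Chow (1961) with a standard change of measure (see Chen et al., 2016).

### 1.3 Organization

Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 concludes. The main theorem is proved in Appendix A.1 from the three lemmas of Appendix B. The rest of Appendix A treats the supplementary results.

## 2 Tensor Classification

### 2.1 Preliminaries

For tensors in $\mathbb R^{d_1\times\cdots\times d_M}$, put $d=\prod_m d_m$, $d_{-m}=d/d_m$ and $d_{\max}=\max_m d_m$. The mode-$m$ unfolding of $\mathcal T$ is $\mathcal T_{(m)}\in\mathbb R^{d_m\times d_{-m}}$, and its columns are the mode-$m$ fibers. We abbreviate $\mathcal T\times_1A_1\cdots\times_MA_M$ to $\mathcal T\times A$. Thus
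$$(\mathcal T\times A)_{(m)}=A_m\mathcal T_{(m)}A_{-m}^\top,\qquad A_{-m}=\textstyle\bigotimes_{j\ne m}A_j .$$
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Projections are orthogonal, and $Q^\perp=I-Q$. Besides Weyl's singular value inequality, we use three standard facts.

**(F1)** Projections of equal rank satisfy $\|Q-P\|=\|Q^\perp P\|$ and $\|Q-P\|_{\rm F}=\sqrt2\|Q^\perp P\|_{\rm F}$ (Stewart and Sun, 1990, Section I.5).

**(F2)** The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. Over such nets, $\|H\|\le2\max|u^\top Hv|$, and one may take $u=v$ if $H$ is symmetric (Vershynin, 2018, Chapter 4). By a union bound, a centered Gaussian $p\times q$ matrix with $\operatorname{Cov}(\operatorname{vec}H)\preceq s^2I$ satisfies $\|H\|\le Cs\sqrt{p+q}$ except with probability $e^{-p}/6$.

**(F3)** If $y$ is centered Gaussian with covariance at most $C_0I$, then
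$$|y^\top Hy-\mathbb E\,y^\top Hy|\le CC_0\big(\|H\|_{\rm F}\sqrt x+\|H\|x\big)$$
except with probability $2e^{-x}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

### 2.2 Classification with Randomly Missing Data

There are $n_k$ independent observations $\mathcal X_i$ from class $k\in\{1,2\}$. They are Gaussian with mean $\mathcal M_k$ and covariance $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$, where
$$C_0^{-1}I\preceq\Sigma\preceq C_0I.$$
Put $\mathcal D=\mathcal M_2-\mathcal M_1$. The discriminant tensor is $\mathcal B=\mathcal D\times_{m=1}^M\Sigma_m^{-1}$, and the class separation is $\Delta=\langle\mathcal B,\mathcal D\rangle^{1/2}\asymp\|\mathcal B\|_{\rm F}$.

Let $S_{iI}\in\{0,1\}$ indicate that entry $I$ of $\mathcal X_i$ is observed. Define
$$n^{(k)}_{IJ}=\sum_{i\in\text{class }k}S_{iI}S_{iJ},\qquad n^{(k)}_I=n^{(k)}_{II},\qquad n_{IJ}=n^{(1)}_{IJ}+n^{(2)}_{IJ}.$$

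**Assumption 2.1 (Missing completely at random).** The indicators are independent of the data. For some $n_0\ge2$, with probability at least $1-d^{-c_3}$, every $n_I^{(k)}\ge n_0$, and $n_{IJ}\ge n_0$ whenever $I,J$ lie on a common fiber.

**Remark 1.** This is the sampling condition of CHL, with their constant $c_1$ absorbed into $n_0$ and the count for each class made explicit. Their displayed count pools the classes, although they identify it with $\min(n_1,n_2)$ for complete data. A count for each class is necessary, since $\mathcal B$ cannot be estimated consistently when $n_1=1$ and $n_2\to\infty$.

## 3 Tensor LDA-MD with Tucker Low-Rank Structure

Suppose $\mathcal B_{(m)}$ has rank $r_m$ and smallest nonzero singular value $\sigma_m$. Let $U_m$ be an orthonormal basis of its column space, and let $P_m^*=U_mU_m^\top$. Put
$$r=\prod_mr_m,\qquad r_{-m}=r/r_m,\qquad \mathrm{DF}=r+\sum_md_mr_m .$$

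### 3.1 Generalized Sample Discriminant Tensor

Let $\bar{\mathcal X}^{(k)}$ be the entrywise average of the observed values in class $k$. For $i$ in that class, the residual is $R_{iI}=S_{iI}(\mathcal X_{iI}-\bar{\mathcal X}^{(k)}_I)$. Writing $jh$ for the $j$th entry of the $h$th mode-$m$ fiber, set
$$(\hat\Gamma_m)_{j\ell}=\frac1{d_{-m}}\sum_{h=1}^{d_{-m}}\frac{\sum_iR_{i,jh}R_{i,\ell h}}{w_{jh,\ell h}},\qquad
\hat{\mathcal B}=\hat\kappa\,(\bar{\mathcal X}^{(2)}-\bar{\mathcal X}^{(1)})\times_{m=1}^M\hat\Gamma_m^{-1}.$$

The **original estimator** of CHL takes
$$w_{IJ}=n_{IJ},\qquad \hat\kappa=\hat v^{-1}\prod_m(\hat\Gamma_m)_{11},$$
where $\hat v=\sum_iR_{io}^2/n_{oo}$ and $o=(1,\dots,1)$. The **corrected estimator** takes
$$w_{IJ}=\nu_{IJ}:=\sum_{k=1}^2n^{(k)}_{IJ}\Big(1-\frac1{n_I^{(k)}}-\frac1{n_J^{(k)}}+\frac{n^{(k)}_{IJ}}{n_I^{(k)}n_J^{(k)}}\Big),\qquad \hat\kappa=\Big(\frac{\operatorname{tr}\hat\Gamma_1}{d_1}\Big)^{M-1}.$$

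The target of $\hat\Gamma_m$ is the average fiber covariance $\Gamma_m=(\operatorname{tr}\Sigma_{-m}/d_{-m})\Sigma_m$. As an average of principal submatrices of $\Sigma$, it has spectrum in $[C_0^{-1},C_0]$. Moreover,
$$\bigotimes_m\Gamma_m=\kappa\Sigma,\qquad \kappa=\Big(\frac{\operatorname{tr}\Gamma_1}{d_1}\Big)^{M-1}=\Sigma_{oo}^{-1}\prod_m(\Gamma_m)_{11}.\tag{1}$$

### 3.2 Discriminant Tensor with Tucker Low-Rankness

**Algorithm 1 (HOOI).**

1. For each $m$, let $Q_m$ project onto $r_m$ leading left singular vectors of $\hat{\mathcal B}_{(m)}$.
2. Perform $t$ sweeps. In each sweep, for $m=1,\dots,M$ in turn, replace $Q_m$ by the projection onto $r_m$ leading left singular vectors of $\hat{\mathcal B}_{(m)}Q_{-m}$.
3. Return $\hat{\mathcal B}^{\rm tucker}=\hat{\mathcal B}\times Q$.

This is the algorithm of CHL, written in terms of $Q_m=\hat U_m\hat U_m^\top$. The associated rule $\hat\delta_{\rm tucker}$ assigns a new tensor $\mathcal Z$ to class 2 when
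$$\big\langle\mathcal Z-(\bar{\mathcal X}^{(1)}+\bar{\mathcal X}^{(2)})/2,\ \hat{\mathcal B}^{\rm tucker}\big\rangle+\log(n_2/n_1)\ge0 .$$

## 4 Theoretical Results under Tucker Low-Rankness

We work under the model above and Assumption 2.1. Constants depend only on $M$, $C_0$ and any constants in the hypotheses. Put $L=\min\{\log n_0,d_1,\dots,d_M\}$ and
$$\eta=\frac{d_{\max}}{\sqrt{n_0d}},\qquad
(\beta,\tau)=\begin{cases}(0,0)&\text{for the corrected estimator},\\ \big(\sqrt{d_{\max}}/n_0,\ \sqrt{L/n_0}\big)&\text{for the original estimator}.\end{cases}$$

**Theorem 4.1 (Loadings and discriminant tensor).** *There are constants $C_1,C$ with the following property. Suppose $t\ge\log_2d$, $\eta+\beta\le1/C_1$, and $\sigma_m\ge C_1\sqrt{(d_m+d_{-m})/n_0}$ for all $m$. Then, with probability at least $1-n_0^{-1}-d^{-c_3}-\sum_me^{-d_m}$,*
$$\max_m\|Q_m-P_m^*\|\le C\max_m\frac{\sqrt{d_m+r_{-m}}}{\sqrt{n_0}\,\sigma_m}+C(\eta+\beta),\tag{2}$$
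$$\|\hat{\mathcal B}^{\rm tucker}-\mathcal B\|_{\rm F}\le C\sqrt{\mathrm{DF}/n_0}+C(\eta+\beta+\tau)\|\mathcal B\|_{\rm F}.\tag{3}$$

The next statement has the signal condition and the three conclusions of Theorem 4.1 of CHL.

**Corollary 4.2.** *Suppose $t\ge\log_2d$ and, for a sufficiently large constant $C_{\rm gap}$,*
$$\sigma_m\ge C_{\rm gap}\Big(\sqrt{(d_m+d_{-m})/n_0}+\eta\|\mathcal D_{(m)}\|\Big),\qquad m=1,\dots,M.\tag{4}$$
*With the probability in Theorem 4.1, the corrected estimator satisfies*
$$\max_m\|Q_m-P_m^*\|\le C\max_m\Big(\frac{\sqrt{d_m+r_{-m}}}{\sqrt{n_0}\,\sigma_m}+\frac{\eta\|\mathcal D_{(m)}\|}{\sigma_m}\Big),\tag{5}$$
$$\|\hat{\mathcal B}^{\rm tucker}-\mathcal B\|_{\rm F}\le C\sqrt{\mathrm{DF}/n_0}+C\eta\|\mathcal D\|_{\rm F},\tag{6}$$
$$\frac{\|\hat{\mathcal B}^{\rm tucker}-\mathcal B\|_{\rm F}}{\|\mathcal B\|_{\rm F}}\le\frac{C\sqrt{\mathrm{DF}/n_0}}{\|\mathcal B\|_{\rm F}}+C\eta.\tag{7}$$
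*So does the original estimator if $\|\mathcal B\|_{\rm F}^2\le K\min\{n_0,\mathrm{DF}/L\}$ for a constant $K$, and in particular if $\|\mathcal B\|_{\rm F}^2\le K$.*

**Remark 2.** Theorem 4.1 does not involve the condition number $\|\mathcal D_{(m)}\|/\sigma_m$ found in (4) and (5). It allows unbalanced dimensions and ranks. It also does not require $n_0$ to be comparable to the full sample size, as the covariance lemma of CHL does.

Some restriction on the original estimator is unavoidable.

**Proposition 4.3.** *Fix $n_0\ge2$ an integer, and fix any constants $C,C_{\rm gap}$. There is a sequence of models with all $d_m\to\infty$, satisfying (4), along which the original estimator violates (5)–(7) with probability tending to one. The same holds for (6) and (7) with complete data.*

We now turn to classification. Let $\pi_1,\pi_2>0$ be fixed class probabilities, $R(\cdot)$ the misclassification rate given the training data, and $R_{\rm opt}$ the Bayes risk.

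**Theorem 4.4 (Upper bound of misclassification rate).** *In the setting of Theorem 4.1, put $\omega=\sqrt{\mathrm{DF}/n_0}$. Suppose that*
$$\Delta\ge c>0,\qquad \varepsilon:=\omega/\Delta+\eta+\beta+\tau\to0,\qquad |\log(n_2/n_1)-\log(\pi_2/\pi_1)|\le C\omega .$$
*Then eventually, with the probability in Theorem 4.1, either estimator satisfies*
$$R(\hat\delta_{\rm tucker})-R_{\rm opt}\le C\Delta^3e^{-(1-C\varepsilon)\Delta^2/8}\,\mathrm{DF}/n_0 .$$

This gives $O(\mathrm{DF}/n_0)$ for bounded $\Delta$, and $e^{-(1/8+o(1))\Delta^2}\mathrm{DF}/n_0$ when $\Delta\to\infty$. These are the rates in Theorem 4.2 of CHL. Their statement does not list our three displayed conditions, but their proof also relies on separation bounded below, vanishing relative error and accurate class proportions.

**Theorem 4.5 (Lower bound of misclassification rate).** *Let $d\ge2$, $\Sigma=I$, $\pi_1=\pi_2$ and $\Delta\ge2\sqrt{\mathrm{DF}/n_0}$. Suppose $n_0$ tensors per class are fully observed and the rest are missing. For every $\alpha\in(0,1)$ and every classifier $\hat\delta$, there is a model with separation $\Delta$ and Tucker rank at most $(r_1,\dots,r_M)$ in which*
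$$R(\hat\delta)-R_{\rm opt}\ge c_\alpha\Delta^{-1}e^{-\Delta^2/8}\,\mathrm{DF}/n_0$$
*with probability at least $1-\alpha$. Here $c_\alpha>0$ depends only on $\alpha$ and $M$.*

## 5 Conclusion

The estimation theory of Tensor LDA-MD reduces to a deterministic contraction and three random matrix norms per mode: two for the mean and one for the covariance. The reduction also isolates two normalization errors that matter for very strong signals. Once they are corrected, the bounds stated by CHL hold throughout the range (4).

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 4.1 and Corollary 4.2

Condition on indicators satisfying the count bounds of Assumption 2.1. Put $\rho=\eta+\beta$. Since $\log n_0\le\sqrt{n_0}$, we have $\tau\le\beta^{1/4}$. Thus $\rho$ and $\tau$ are as small as needed when $C_1$ is large.

**Step I. The random quantities.** Define
$$\mathcal G=(\bar{\mathcal X}^{(2)}-\bar{\mathcal X}^{(1)}-\mathcal D)\times_{m=1}^M\Sigma_m^{-1},\qquad A_m=\hat\Gamma_m^{-1}\Gamma_m .$$
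By Lemma B.3(i), $\mathcal G$ is centered Gaussian with covariance at most $2C_0^3I/n_0$. Apply (F2) to $\mathcal G_{(m)}$ and $\mathcal G_{(m)}U_{-m}$, and apply Lemma B.3(ii) to $A_m-I=\hat\Gamma_m^{-1}(\Gamma_m-\hat\Gamma_m)$. This gives
$$\|\mathcal G_{(m)}\|\le C\sqrt{\frac{d_m+d_{-m}}{n_0}},\qquad
\|\mathcal G_{(m)}P^*_{-m}\|\le C\sqrt{\frac{d_m+r_{-m}}{n_0}},\qquad
\|A_m-I\|\le C\rho\le\frac12.\tag{8}$$
Each bound fails with probability at most $e^{-d_m}/6$.

For the original estimator, $\hat v/\Sigma_{oo}\sim\chi^2_{n_{oo}-2}/n_{oo}$. By (F3), $|\hat v/\Sigma_{oo}-1|\le C\tau$ except with probability $e^{-L}/6\le n_0^{-1}+\sum_me^{-d_m}/6$. Comparing $\hat\kappa$ with (1), we obtain for either estimator
$$|\hat\kappa/\kappa-1|\le C(\rho+\tau)\le1/2.\tag{9}$$
These events hold together with the required probability. The remainder is deterministic.

**Step II. Moving the covariance error into the signal.** By (1),
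$$\hat{\mathcal B}=(\hat\kappa/\kappa)(\mathcal T+\mathcal E),\qquad \mathcal T=\mathcal B\times A,\qquad\mathcal E=\mathcal G\times A .$$
The scalar factor does not affect the projections $Q_m$. By (8), $\mathcal T$ has Tucker rank $(r_1,\dots,r_M)$, and
$$s_m:=\sigma_{r_m}(\mathcal T_{(m)})\ge2^{-M}\sigma_m,\qquad \|\mathcal E_{(m)}\|\le2^M\|\mathcal G_{(m)}\|\le \frac{s_m}{12M}$$
for large $C_1$. Let $P_m$ project onto the column space of $\mathcal T_{(m)}$, which is that of $A_mU_m$. Then $P_m^\perp P_m^*=P_m^\perp(I-A_m)P_m^*$. By (F1) and $\|\bigotimes_mA_m-I\|\le C\rho$,
$$\|P_m-P_m^*\|\le C\rho,\qquad\|\mathcal T-\mathcal B\|_{\rm F}\le C\rho\|\mathcal B\|_{\rm F}.\tag{10}$$

**Step III. The iteration.** By (8) and (10), $\|A_{-m}^\top P_{-m}-P^*_{-m}\|\le C\rho$. Since $2^{-t}\le1/d$ and $\|\mathcal G_{(m)}\|\le\sigma_m$,
$$\begin{aligned}\xi_m&:=\|\mathcal E_{(m)}P_{-m}\|+2^{-t}\|\mathcal E_{(m)}\|\\
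&\le2\|\mathcal G_{(m)}P^*_{-m}\|+C(\rho+1/d)\|\mathcal G_{(m)}\|
\le C\sqrt{\frac{d_m+r_{-m}}{n_0}}+C\rho\sigma_m .\end{aligned}$$
The first conclusion of Lemma B.2, together with (10), gives (2). Because $r_m(d_m+r_{-m})\le\mathrm{DF}$ and $\sqrt{r_m}\sigma_m\le\|\mathcal B\|_{\rm F}$, the second conclusion gives
$$\|(\mathcal T+\mathcal E)\times Q-\mathcal T\|_{\rm F}\le C\sqrt{\mathrm{DF}/n_0}+C\rho\|\mathcal B\|_{\rm F}.$$
With (9) and (10), this proves (3). ∎

*Proof of Corollary 4.2.* We have $\sigma_m\le C_0\|\mathcal D_{(m)}\|$ and $\|\mathcal B\|_{\rm F}\le C_0\|\mathcal D\|_{\rm F}$. Hence (4) implies
$$\eta\le C_0\eta\|\mathcal D_{(m)}\|/\sigma_m\le C_0/C_{\rm gap}.$$
For the corrected estimator, Theorem 4.1 therefore applies and yields (5)–(7).

For the original estimator, choose $m$ with $d_m=d_{\max}$. The bound on $\|\mathcal B\|_{\rm F}$ gives
$$\beta\le\frac{\sqrt{Kd_m}}{\sqrt{n_0}\,\sigma_m}\le\frac{\sqrt K}{C_{\rm gap}},\qquad(\beta+\tau)\|\mathcal B\|_{\rm F}\le2\sqrt{K\,\mathrm{DF}/n_0}.$$
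So the theorem applies again, and the extra terms are absorbed. ∎

### A.2 Proof of Proposition 4.3

Take $M=3$, $d_m=p\to\infty$, $\Sigma=I$ and $n_1=n_2=2n_0$. Let
$$\mathcal B=p^2\,u\otimes u\otimes u,\qquad u=(1,1,0,\dots,0)^\top/\sqrt2.$$
Then $\eta\to0$, condition (4) holds eventually, and the right sides of (5) and (7) tend to zero. Also (6) is equivalent to (7).

In both designs below, (13) shows that $\mathbb E\hat\Gamma_m$ is diagonal with entries in $[1/2,1]$. Lemma B.3 gives $\|\hat\Gamma_m-\mathbb E\hat\Gamma_m\|=o_P(1)$ and $\|\mathcal G\|_{\rm F}=O_P(p^{3/2})$. Lemma B.2 therefore applies to $\mathcal T$ and $\mathcal E$ from Step II. For any number of sweeps, $Q_1$ is within $o_P(1)$ of the projection onto $(\mathbb E\hat\Gamma_1)^{-1}u$, and
$$\|\hat{\mathcal B}^{\rm tucker}/\hat\kappa-\mathcal T\|_{\rm F}=o_P(p^2).$$

First, observe the slice $i_1=1$ in only the first $n_0$ samples of each class, and observe all other entries always. Then
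$$\mathbb E\hat\Gamma_1=\operatorname{diag}\big(1-\tfrac1{n_0},\,1-\tfrac1{2n_0},\dots,1-\tfrac1{2n_0}\big).$$
The angle between $u$ and $(\mathbb E\hat\Gamma_1)^{-1}u$ is positive and independent of $p$, so (5) fails. The relative Frobenius error is at least $\|Q_1^\perp u\|$, so (7) fails too.

Second, observe everything. Then $\mathbb E\hat\Gamma_m=(1-\frac1{2n_0})I$, and hence $\|\hat{\mathcal B}^{\rm tucker}-\mathcal B/\hat v\|_{\rm F}=o_P(p^2)$. Here $\hat v\sim\chi^2_{4n_0-2}/(4n_0)$. The relative error converges in law to $|1/\hat v-1|$, which is positive almost surely. Thus (7) fails with probability tending to one. ∎

### A.3 Proof of Theorem 4.4

Write $\tilde{\mathcal B}=\hat{\mathcal B}^{\rm tucker}$ and $\mathcal W=\frac12\sum_k(\bar{\mathcal X}^{(k)}-\mathcal M_k)$. By (3), $\|\tilde{\mathcal B}-\mathcal B\|_{\rm F}\le C\varepsilon\Delta$. Lemma B.3(i), (F2) and a Gaussian tail bound give
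$$\|\mathcal W_{(1)}\|\le C\sigma_1,\qquad |\langle\mathcal W,\mathcal B\rangle|\le C\omega\Delta.$$
Each fails with probability at most $e^{-d_1}/6$, which the union bound in Step I leaves room for. Since $(\tilde{\mathcal B}-\mathcal B)_{(1)}$ has rank at most $2r_1$,
$$|\langle\mathcal W,\tilde{\mathcal B}\rangle|\le C\omega\Delta+C\sqrt{r_1}\sigma_1\|\tilde{\mathcal B}-\mathcal B\|_{\rm F}\le C\varepsilon\Delta^2 .$$

Put $\gamma=\Sigma^{1/2}\operatorname{vec}\mathcal B$ and $\hat\gamma=\Sigma^{1/2}\operatorname{vec}\tilde{\mathcal B}$, so that $\|\gamma\|=\Delta$. With $\Phi$ the standard normal distribution function, the risk is
$$F(a,b)=\pi_1\Phi(b-a)+\pi_2\Phi(-b-a),\qquad a=\frac{\langle\gamma,\hat\gamma\rangle}{2\|\hat\gamma\|},\quad b=\frac{\log(n_2/n_1)-\langle\mathcal W,\tilde{\mathcal B}\rangle}{\|\hat\gamma\|}.$$
The Bayes rule has $(a_0,b_0)=(\Delta/2,\Delta^{-1}\log(\pi_2/\pi_1))$, and $\partial_bF(a_0,b_0)=0$. The preceding bounds give
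$$0\le a_0-a=\frac\Delta4\Big\|\frac{\gamma}{\|\gamma\|}-\frac{\hat\gamma}{\|\hat\gamma\|}\Big\|^2\le C\varepsilon^2\Delta,\qquad|b-b_0|\le C\varepsilon\Delta .$$

Between these two points, the arguments of $\Phi$ are $-\Delta/2+O(\Delta^{-1}+\varepsilon\Delta)$. There $|\partial_aF|\le C\psi$ and $|\partial_b^2F|\le C\Delta\psi$, where $\psi=e^{-(1-C\varepsilon)\Delta^2/8}$. Apply the mean value theorem in $a$, and then Taylor's theorem in $b$ at $a_0$. This yields $F(a,b)-F(a_0,b_0)\le C\Delta^3\varepsilon^2\psi$. Finally, $\eta,\beta,\tau\le\omega$, so $\varepsilon\le C\omega$. ∎

### A.4 Proof of Theorem 4.5

Take class means $\pm\mu\in\mathbb R^d$ with $\|\mu\|=\Delta/2$. Regard the fitted classifier as a map $h:\mathbb R^d\to\{\pm1\}$. For an independent $g\sim N(0,I)$, put
$$v=\sqrt{\pi/2}\;\mathbb E_g[g\,h(g)],\qquad \hat\mu=\Delta v/2.$$
Testing against unit vectors shows that $\|v\|\le1$. Writing both class densities relative to that of $g$, and using $|\sinh x|\ge|x|$, we obtain
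$$\begin{aligned}R(h)-R_{\rm opt}&=\tfrac12e^{-\Delta^2/8}\,\mathbb E_g\big[|\sinh\langle g,\mu\rangle|-h(g)\sinh\langle g,\mu\rangle\big]\\
&\ge\frac{e^{-\Delta^2/8}}{\sqrt{2\pi}}\big(\|\mu\|-\langle\mu,v\rangle\big)\ \ge\ \frac{e^{-\Delta^2/8}}{\sqrt{2\pi}\,\Delta}\|\hat\mu-\mu\|^2.\end{aligned}\tag{11}$$

Start from a tensor of Tucker rank $(r_1,\dots,r_M)$, and vary either its core or one loading matrix freely. One of these choices gives a linear space of admissible tensors of dimension $q+1=\max\{r,d_1r_1,\dots,d_Mr_M\}$, so $\mathrm{DF}/(2M+2)\le q\le\mathrm{DF}$. In orthonormal coordinates on this space, set
$$\mu_x=\big(\sqrt{\Delta^2/4-\|x\|^2},\,x\big),$$
with $x$ uniform in the ball of radius $\sqrt{q/n_0}$ in $\mathbb R^q$.

The likelihood ratio of the data under $\mu_x$ against $\mu_0$ has second moment $\exp(2n_0\|\mu_x-\mu_0\|^2)\le e^{4q}$. If the data are drawn under $\mu_0$ independently of $x$, a volume comparison bounds the probability of $\|\hat\mu-\mu_x\|\le\zeta\sqrt{q/n_0}$ by $\zeta^q$. By Cauchy–Schwarz, its average probability under $\mu_x$ is at most $(e^4\zeta)^{q/2}$. For $\zeta=\alpha^2e^{-4}$ this is at most $\alpha$. Choose an $x$ for which the probability is at most $\alpha$, and apply (11). ∎

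## Appendix B. Technical Lemmas

The first lemma bounds the signal lost by a truncated singular value decomposition.

**Lemma B.1.** *Let $\operatorname{rank}(A)\le q$, and let $Q$ project onto $q$ leading left singular vectors of $A+Z$. For any splitting $Z=Z'+Z''$,*
$$\|Q^\perp A\|\le2\|Z\|,\qquad\|Q^\perp A\|_{\rm F}\le2\sqrt q\,\|Z'\|+2\|Z''\|_{\rm F}.$$

*Proof.* Write $Q^\perp A=Q^\perp(A+Z)-Q^\perp Z$. The $j$th singular value of each term is at most $\sigma_j(Z)$. For the first term this is Weyl's inequality $\sigma_{q+j}(A+Z)\le\sigma_j(Z)$. The spectral bound follows.

The function $N(Z)=(\sum_{j\le q}\sigma_j(Z)^2)^{1/2}$ is a norm, being the maximum of $\|ZV\|_{\rm F}$ over projections $V$ of rank at most $q$. Hence
$$\|Q^\perp A\|_{\rm F}=N(Q^\perp A)\le2N(Z)\le2\sqrt q\,\|Z'\|+2\|Z''\|_{\rm F}.\qquad∎$$

The next lemma contains the entire analysis of Algorithm 1.

**Lemma B.2.** *Let $\mathcal T_{(m)}$ have rank $r_m$, smallest nonzero singular value $s_m$ and column projection $P_m$. Suppose $\|\mathcal E_{(m)}\|\le s_m/(12M)$ for all $m$. Run Algorithm 1 on $\mathcal T+\mathcal E$ for $t$ sweeps, and put $\xi_m=\|\mathcal E_{(m)}P_{-m}\|+2^{-t}\|\mathcal E_{(m)}\|$. Then*
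$$\max_m\|Q_m-P_m\|\le10\max_m\frac{\xi_m}{s_m},\qquad\|(\mathcal T+\mathcal E)\times Q-\mathcal T\|_{\rm F}\le(10M+3)\max_m\sqrt{r_m}\,\xi_m .$$

*Proof.* At any stage of the algorithm, define the subspace errors and the missed signal by
$$\theta_m=\|Q_m-P_m\|,\qquad f_m=\|Q_m^\perp\mathcal T_{(m)}\|_{\rm F},\qquad\theta=\max_m\theta_m,\qquad f=\max_mf_m .$$
We have $P_m=\mathcal T_{(m)}\mathcal T_{(m)}^\dagger$, where the pseudoinverse has norm $1/s_m$. So (F1) gives
$$\theta_m\le\frac{\|Q_m^\perp\mathcal T_{(m)}\|}{s_m},\qquad\|(Q_m-P_m)\mathcal E_{(m)}\|_{\rm F}\le\frac{\sqrt2f_m}{s_m}\|\mathcal E_{(m)}\|\le\frac f{8M}.$$
Replace the projections one at a time. This gives $\|Q_{-m}-P_{-m}\|\le M\theta$ and, for every set $J$ of modes,
$$\|\mathcal E\times_{j\in J}Q_j-\mathcal E\times_{j\in J}P_j\|_{\rm F}\le f/8.\tag{12}$$

At initialization, Lemma B.1 gives $\theta_m\le2\|\mathcal E_{(m)}\|/s_m$ and $f_m\le2\sqrt{r_m}\|\mathcal E_{(m)}\|$. In particular, $\theta\le1/(3M)$.

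Suppose $\theta\le1/(3M)$, and update mode $m$. Mark updated quantities by $+$, and put $H=(Q_m^+)^\perp\mathcal T_{(m)}$. Since
$$H=HP_{-m}=HQ_{-m}+H(P_{-m}-Q_{-m}),$$
the norm of $H$ is at most twice that of $HQ_{-m}$, in both the spectral and Frobenius norms. Apply Lemma B.1 with
$$A=\mathcal T_{(m)}Q_{-m},\qquad Z'=\mathcal E_{(m)}P_{-m},\qquad Z''=\mathcal E_{(m)}(Q_{-m}-P_{-m}).$$
First, $\theta_m^+\le4\|\mathcal E_{(m)}Q_{-m}\|/s_m\le1/(3M)$, so the bound on $\theta$ persists. Next, $\|Z''\|\le s_m\theta/12$, and $\|Z''\|_{\rm F}\le f/8$ by (12). Therefore
$$\theta_m^+\le\frac{4\|\mathcal E_{(m)}P_{-m}\|}{s_m}+\frac\theta2,\qquad f_m^+\le4\sqrt{r_m}\,\|\mathcal E_{(m)}P_{-m}\|+\frac f2 .$$

Both recursions have the form $x_m^+\le a+\frac12\max_jx_j$, where $a$ is the largest of the first terms. Suppose all coordinates are at most $2a+b$ at the start of a sweep, with $b\ge0$. They remain so during the sweep, and each is at most $2a+b/2$ once updated. After $t$ sweeps, the initial bounds thus give
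$$\theta\le10\max_m\xi_m/s_m,\qquad f\le10\max_m\sqrt{r_m}\,\xi_m.$$

Finally,
$$(\mathcal T+\mathcal E)\times Q-\mathcal T=(\mathcal T\times Q-\mathcal T)+(\mathcal E\times Q-\mathcal E\times P)+\mathcal E\times P .$$
The first term has Frobenius norm at most $Mf$ by telescoping, and the second at most $f/8$ by (12). The third has norm $\|P_1\mathcal E_{(1)}P_{-1}\|_{\rm F}\le\sqrt{r_1}\xi_1$. ∎

The last lemma handles the missing entries.

**Lemma B.3.** *Fix indicators satisfying the count bounds of Assumption 2.1.*

*(i) The tensor $\bar{\mathcal X}^{(k)}-\mathcal M_k$ is centered Gaussian with covariance at most $C_0I/n_0$.*

*(ii) For either estimator, $\|\mathbb E\hat\Gamma_m-\Gamma_m\|\le2C_0\beta$. If $\eta\le1$, then $\|\hat\Gamma_m-\mathbb E\hat\Gamma_m\|\le C\eta$ except with probability $e^{-d_m}/6$.*

*Proof.* Stack the tensors $\mathcal X_i-\mathbb E\mathcal X_i$ into a Gaussian vector $Z=(Z_{iI})$, whose covariance is at most $C_0I$. The linear map from $Z$ to $\bar{\mathcal X}^{(k)}-\mathcal M_k$ has rows with disjoint supports and squared norms $1/n_I^{(k)}\le1/n_0$. This proves (i).

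Let $s_{Ik}$ be the indicator vector of the class-$k$ samples in which entry $I$ is observed. Then
$$(R_{iI})_i=\Pi_I(Z_{iI})_i,\qquad \Pi_I=\sum_{k=1}^2\Big(\operatorname{diag}(s_{Ik})-\frac{s_{Ik}s_{Ik}^\top}{n_I^{(k)}}\Big).$$
Each $\Pi_I$ is an orthogonal projection. Hence the stacked residual vector $R$ is centered Gaussian with covariance at most $C_0I$. Expanding the trace also gives
$$\mathbb E\sum_iR_{iI}R_{iJ}=\Sigma_{IJ}\operatorname{tr}(\Pi_I\Pi_J)=\nu_{IJ}\Sigma_{IJ}.\tag{13}$$
When $n_{IJ}^{(k)}\ge1$, the bracket in the definition of $\nu_{IJ}$ lies between $(1-1/n_I^{(k)})(1-1/n_J^{(k)})$ and $1$. Therefore
$$(1-1/n_0)^2n_{IJ}\le\nu_{IJ}\le n_{IJ}.$$
In particular, $w_{IJ}\ge n_{IJ}/4$ for both estimators.

By (13), the corrected $\hat\Gamma_m$ is unbiased. Each fiber covariance is a positive multiple of $\Gamma_m$, so the original estimator has entrywise bias at most $2|(\Gamma_m)_{j\ell}|/n_0$. Its bias thus has spectral norm at most $2\|\Gamma_m\|_{\rm F}/n_0\le2C_0\beta$.

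For a unit vector $u$, write $u^\top\hat\Gamma_mu=R^\top HR$. The matrix $H$ is block diagonal, with one block for each sample $i$ and fiber $h$:
$$H^{(i,h)}_{j\ell}=\frac{u_ju_\ell S_{i,jh}S_{i,\ell h}}{d_{-m}\,w_{jh,\ell h}} .$$
Bounding each block by its Frobenius norm, and summing squares over all blocks, gives respectively
$$\|H\|\le\frac4{n_0d_{-m}},\qquad\|H\|_{\rm F}^2=\sum_{h,j,\ell}\frac{u_j^2u_\ell^2\,n_{jh,\ell h}}{d_{-m}^2w_{jh,\ell h}^2}\le\frac{16}{n_0d_{-m}} .$$
Apply (F3) with $x=6d_m$, and take a union bound over the net in (F2). Since $d_m/(n_0d_{-m})\le\eta^2\le\eta$, the deviation is at most $C\eta$. The failure probability is at most $2\cdot9^{d_m}e^{-6d_m}\le e^{-d_m}/6$. ∎
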